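# The Price of Avoiding U-Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priced learner pays $1/(f(x)+1)$ for each memory update on a datum $x$ and must keep its total cost finite. Bounded price functions $f$ give iterative learning, and those with summable costs give set-driven learning. At both ends it is known that U-shapes, that is, temporary losses of a correct conjecture, can be avoided. This paper shows that for every price function in between they cannot, and that their number gives an infinite hierarchy. In fact, a single class is learnable (by partial recursive learners) for every unbounded price function, but is learnable with a bounded number of U-shapes only for the summable ones. We also determine all pairs $f,g$ for which every class learnable at price $f$ has, at price $g$, a non-U-shaped learner, and all pairs for which it has a conservative one.

## 1 Introduction

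In Gold's model [8], a learner reads the members of an unknown r.e. language in arbitrary order, and its hypotheses must converge to a grammar for that language. How much the learner may remember makes a difference. An iterative learner [15] revises its memory only finitely often, whereas a set-driven learner [13] may use the whole set of data seen. Jain, Ma and Stephan [10] connected these two models by charging $1/(f(x)+1)$ for each update on a datum $x$ and requiring a finite total. Their criterion $\mathbf{Priced}_f\mathbf{Ex}$ is iterative learning if $f$ is bounded. It is set-driven learning if $f$ is *summable*, that is, if $\sum_x 1/(f(x)+1)<\infty$. For all other $f$, such as $f(x)=x$, it lies strictly in between.

A learner makes a U-shape when it replaces a correct hypothesis by a wrong one and later recovers. Baliga, Case, Merkle, Stephan and Wiehagen [2] showed that learners with unlimited memory need no U-shapes. Carlucci, Case, Jain and Stephan [3] raised the corresponding question for limited memory. Case and Kötzing [4] showed that U-shapes can be necessary for learners with a fixed number of memory states and for memoryless learners with feedback. They are unnecessary, however, at both ends of the price scale: for iterative learners by a theorem of Case and Moelius [5], and for set-driven learners by a theorem of Kinber and Stephan [11]. As priced learnable classes are set-driven learnable [10, Theorem 15], U-shapes can always be removed by passing to a summable price function. The two endpoint theorems suggest that much less should suffice, perhaps no change of price at all.

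The present work shows that nothing less suffices. Theorem 9 gives one class which is $\mathbf{Priced}_f\mathbf{Ex}$-learnable for every unbounded $f$, while for every non-summable $g$, no $\mathbf{Priced}_g\mathbf{Ex}$-learner for it has a bound on its number of U-shapes. The theorem also gives, for each $n\ge1$, a class needing exactly $n$ U-shapes at all intermediate prices. Its learners are partial, as the model permits, and are not obtained effectively from $f$. For finite-one price functions and one U-shape, Theorem 6 gives a simpler example with a single total learner which is only told the price of the current datum. This strengthens the separation from iterative learning in [10, Theorem 17].

Corollary 10 and Theorem 14 give the resulting exact conditions.

| Every $\mathbf{Priced}_f\mathbf{Ex}$-learnable class has a $\mathbf{Priced}_g\mathbf{Ex}$-learner which | if and only if |
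|---|---|
| makes at most $n$ U-shapes (for any fixed $n\ge0$) | $g$ is summable or $f$ is bounded |
| is conservative | $g$ is summable, or $f$ is bounded and $g$ is finite-one |

## 2 Notations and Preliminaries

Recursion theoretic notation follows Rogers [14]. We write $W_e$ for the $e$-th r.e. set, $W_{e,s}$ for the finite part enumerated within $s$ steps, and $D_u$ for the finite set with canonical index $u$. For the empty hypothesis $?$ we put $W_?=W_{?,s}=\emptyset$. The function $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection with first projection $\pi_1$, and $\langle x,y,z\rangle=\langle x,\langle y,z\rangle\rangle$. The symbol $\subset$ denotes proper inclusion.

Sequences have entries from $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $A$ if $\mathrm{content}(\sigma)\subseteq A$. A *text* for $L$ is an infinite sequence with content $L$. We use $\Lambda$ for the empty sequence, $\diamond$ for concatenation, $\preceq$ for the prefix relation and $T[t]$ for the prefix of $T$ of length $t$.

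## 3 Models of Learning

**Definition 1 (Based on Gold [8] and Jain, Ma and Stephan [10]).**

(a) A *learner* $\mathbf M$ consists of an initial memory, an initial hypothesis, and a partial recursive map from a memory and a datum to a new memory and hypothesis. Its *state* $\mathbf M(\sigma)$ is the pair of memory and hypothesis after reading $\sigma$. This hypothesis is denoted $h_{\mathbf M}(\sigma)$.

(b) A hypothesis is *correct* for $L$ if it is a number $e$ with $W_e=L$. The learner **Ex**-*learns* $\mathcal L$ if on every text for every $L\in\mathcal L$ it is always defined and its hypotheses are eventually constant and correct for $L$.

(c) The learner is *iterative* if its memory equals its hypothesis. It is *set-driven* if $h_{\mathbf M}(\sigma)$ depends only on $\mathrm{content}(\sigma)$. The corresponding collections of learnable classes are $\mathbf{ItEx}$ and $\mathbf{SD}$.

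We say that $\mathbf M$ *ignores* $x$ at $\sigma$ if $\mathbf M(\sigma\diamond x)$ is defined and equals $\mathbf M(\sigma)$. It *updates* on $x$ if the state changes. Inserting or deleting an ignored occurrence does not affect the later states. Let $\mathbf M_0,\mathbf M_1,\ldots$ be a recursive list of all learners.

**Definition 2 (Jain, Ma and Stephan [10]).** A *price function* is a recursive $f:\mathbb N\cup\{\#\}\to\mathbb N$. The *cost* of $\mathbf M$ on a sequence is the sum of $1/(f(x)+1)$ over all occurrences of data $x$ on which $\mathbf M$ updates. The learner $\mathbf{Priced}_f\mathbf{Ex}$-*learns* $\mathcal L$ if it **Ex**-learns $\mathcal L$ and has finite cost on every text for every member of $\mathcal L$.

Let $price_f(S)=\sum_{x\in S}1/(f(x)+1)$, so that $f$ is summable iff $price_f(\mathbb N)<\infty$. The class $\mathbf{FF}$ consists of the *finite-one* price functions, which take each value only finitely often.

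**Definition 3 (Based on [1, 2, 7]).** Suppose $\mathbf M$ **Ex**-learns $\mathcal L$, and let $T$ range over the texts for members of $\mathcal L$.

(a) The *number of U-shapes* of $\mathbf M$ on $T$ is the number of $t$ such that $h_{\mathbf M}(T[t])$ is correct for $\mathrm{content}(T)$ and $h_{\mathbf M}(T[t+1])$ is not.

(b) $\mathbf M$ is *strongly non-U-shaped* if on no $T$ does it change a correct hypothesis.

(c) $\mathbf M$ is *conservative* if $h_{\mathbf M}(T[t+1])\ne h_{\mathbf M}(T[t])$ always implies $\mathrm{content}(T[t+1])\not\subseteq W_{h_{\mathbf M}(T[t])}$.

We write $\mathbf{Priced}_f\mathbf U_n\mathbf{Ex}$ for the collection of classes having a $\mathbf{Priced}_f\mathbf{Ex}$-learner with at most $n$ U-shapes on each such text. The collections $\mathbf{Priced}_f\mathbf{SNUEx}$ and $\mathbf{Priced}_f\mathbf{ConvEx}$ are defined likewise from (b) and (c). Clearly
$$\mathbf{Priced}_f\mathbf{ConvEx}\subseteq\mathbf{Priced}_f\mathbf{SNUEx}\subseteq\mathbf{Priced}_f\mathbf U_0\mathbf{Ex}.$$

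## 4 Bounded and Summable Price Functions

This section records what is known at the two ends. Note that a successful iterative learner has finite cost for every price function.

**Proposition 4.**

(a) (Jain, Ma and Stephan [10, Sections 4 and 5]) *For every price function $f$, $\mathbf{ItEx}\subseteq\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{SD}$. The first inclusion is an equality iff $f$ is bounded, and the second iff $f$ is summable.*

(b) (Case and Moelius [5]) *Every class in $\mathbf{ItEx}$ has an iterative learner without U-shapes.*

We include the short proof of the next fact in order to account for the cost.

**Proposition 5 (Based on Kinber and Stephan [11]).** *If $g$ is summable, then $\mathbf{SD}\subseteq\mathbf{Priced}_g\mathbf{ConvEx}$.*

*Proof.* Let $Q(D)$ be the hypothesis of a set-driven learner on content $D$. Call a finite $E\supseteq D$ *$D$-stable* if $Q$ is defined and constant on the sets between $D$ and $E$.

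The new learner stores the set $S$ of numbers seen and a set $D\subseteq S$, initially empty. It conjectures the union of all $D$-stable sets of the form $D\cup W_{Q(D),t}$. When a new number arrives and $S$ is not $D$-stable, it replaces $D$ by $S$. In that event $S$ is not contained in the conjectured set, so the learner is conservative. Its cost is at most $price_g(\mathbb N)$.

Infinitely many replacements would give an increasing chain of finite sets, with union the target $L$, along which $Q$ changes infinitely often. So there is a final $D$, and every finite set between $D$ and $L$ is $D$-stable. Then $Q(D)$ is correct, and the conjectured set is $L$. □

## 5 Finite-One Price Functions

A learner with a non-summable price function has to ignore infinitely many data. The next theorem builds languages out of these ignored data. They are learnt by sampling at geometrically decreasing costs, an idea taken from [10, Lemma 16].

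**Theorem 6.** *There is a class $\mathcal L$ with the following properties.*

(a) *One total learner, given $(x,f(x))$ in place of each datum $x$, witnesses $\mathcal L\in\mathbf{Priced}_f\mathbf U_1\mathbf{Ex}$ for all $f\in\mathbf{FF}$.*

(b) *$\mathcal L\notin\mathbf{Priced}_g\mathbf U_0\mathbf{Ex}$ for every non-summable $g$.*

*Proof.* For $m=2i+b$ with $b\in\{0,1\}$, let $L_m=\{x:x\ge m\}$ and let $T_m$ be the text $m,m+1,\ldots$. Enumerate as $y^m_0<y^m_1<\cdots$ the numbers greater than $m$ and of parity $b$ which $\mathbf M_i$ ignores on $T_m$. This list may be finite. Give $y^m_v$ the *label* $\pi_1(v)$, and put
$$L_{m,u}=D_u\cup\{y^m_v:\pi_1(v)=u\}.$$
The class $\mathcal L$ consists of all $L_m$, and of those $L_{m,u}$ for which the list is infinite, $\min(D_u)=m$ and $D_u$ contains no member of the list.

(a) The learner keeps the least number $m$ seen and a set $S$ of samples. It adds a number $x\notin S$ to $S$ if $f(x)\ge2^{\mathrm{card}(S)}$. It conjectures $\emptyset$ until it sees a number, and it enters Phase 0 whenever $m$ gets a new value.

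- In Phase 0 it conjectures $L_m$. If $\mathrm{card}(S)$ steps of enumerating the $y^m_v$ produce a member of $S$ whose label $u$ satisfies $\min(D_u)=m$, it fixes such a $u$ and enters Phase 1.
- In Phase 1 it conjectures $L_{m,u}$. On a number outside $D_u$ whose parity differs from that of $m$, it enters Phase 2.
- In Phase 2 it conjectures $L_m$.

Sampling costs at most 2, and there are only finitely many other updates. As $f\in\mathbf{FF}$ and the target is infinite, $S$ grows without bound. All conjectures made before the least element of the target appears are wrong. From then on, the learner ends in Phase 0 or 2 on a text for $L_m$. On a text for $L_{m,u}$ it ends in Phase 1 with label $u$, since almost all samples have label $u$ and none has another label. Thus it succeeds with at most one U-shape.

(b) Suppose $\mathbf M_i$ $\mathbf{Priced}_g\mathbf{Ex}$-learns $\mathcal L$. Choose $b$ such that the numbers of parity $b$ have infinite $g$-price, and let $m=2i+b$. The cost on $T_m$ is finite, so the list of the $y^m_v$ is infinite.

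Choose $t$ such that the hypothesis on $T_m[t]$ is correct for $L_m$. Let $D_u$ consist of $m$ and the numbers on which $\mathbf M_i$ updates in $T_m[t]$. Then $L_{m,u}\in\mathcal L$ and $L_{m,u}\subset L_m$. Let $T$ be a text for $L_{m,u}$. Deleting the ignored entries of $T_m[t]$ turns $T_m[t]\diamond T$ into a text for $L_{m,u}$. Hence $\mathbf M_i$ conjectures $L_{m,u}$ on some $T_m[t]\diamond T[t']$. This sequence extends to a text for $L_m$, on which there is a U-shape. □

## 6 Unbounded Price Functions

Sampling does not suffice for all unbounded price functions. If $f(2x)=0$ and $f(2x+1)=2^x$, then the opposing learner can afford every odd number, while no learner can afford infinitely many even ones.

We therefore use a cheap datum, a *key*, to let our learner recognise certain other data, the *tickets*, without storing anything. A ticket is a datum which the opposing learner ignores on sequences that lack the key. A learner holding the key can safely wait for these computations. That partial learners can have an advantage under memory limitations was shown by Case and Moelius [6].

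We first give a finite injury construction against one learner. Its parameters, all given by programs, are:

- a learner $\mathbf N$, a price function $g$ and a number $n\ge1$;
- a finite set $H$ and a recursive set $X$ with $price_g(X)=\infty$;
- nonempty finite sets $K_0,K_1,\ldots$, the keys, with computable canonical indices.

The sets $H,X,K_0,K_1,\ldots$ are pairwise disjoint, and their union $L$ is recursive. Write $h(\tau)$ and $\mathrm{cost}(\tau)$ for the hypothesis and the $g$-cost of $\mathbf N$ on $\tau$. Put
$$E_s=H\cup\{x\in X:x\le s\}\cup\bigcup_{r<s}K_r.$$

The stages are the elements of $X$ in increasing order. After each stage there is, for some $d\le n$, one active *attempt* at each of the *levels* $1,\ldots,d$. An attempt is named by the stage $a$ at which it starts. It has a *base* $\sigma^a$ and two growing *runs* $\rho^a$ and $\mu^a$. For the active attempt of level $k$ we write $\sigma_k,\rho_k,\mu_k$.

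To *start level $k$ from $\tau$* at stage $s$, cancel all active attempts of level at least $k$ and create attempt $s$ at level $k$, where

- $\sigma^s$ is $\tau$ followed by the elements of $E_s-\mathrm{content}(\tau)$;
- $\rho^s$ is initially $\sigma^s$;
- $\mu^s$ is initially $\sigma^s$ followed by the elements of $K_s$.

A number may be issued as a ticket for one or more attempts. A ticket for an attempt of level $k$ is a *ticket of level $k$*. A sequence $\tau$ is *$k$-clean* at stage $s$ if it is over $E_s$, $\mathbf N(\tau)$ is defined, and every ticket of level at least $k$ issued so far occurs in $\tau$ and is ignored by $\mathbf N$ at all its occurrences.

The first stage starts level 1 from $\Lambda$. The later stages are as follows.

Stage $s$.

1. For $k=1,\ldots,d$ do the following.

   1.1. Append $s$ to $\rho_k$ and run $\mathbf N$ on $\rho_k$.

   1.2. Issue $s$ as a ticket for the active attempt of level $k$ if

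   (i) $\mathbf N$ ignored this $s$ on each of $\rho_1,\mu_1,\ldots,\rho_{k-1},\mu_{k-1},\rho_k$, and

   (ii) for all $j\le k$, the sets $W_{h(\sigma_j),s}$ and $L$ agree below the number of tickets of level $k$ issued so far.

   1.3. Append $s$ to $\mu_k$ and run $\mathbf N$ on $\mu_k$.

2. Carry out the first applicable action, if any, in the list $A_1,B_1,\ldots,A_d,B_d$.

   $A_k$: Examine $\rho_k$, and those among the first $s$ finite sequences on which $\mathbf N$ halts within $s$ steps. The action applies if one of them is a $k$-clean $\tau\succeq\sigma_k$ with $h(\tau)\neq h(\sigma_k)$ or $\mathrm{cost}(\tau)\ge\mathrm{cost}(\sigma_k)+1$. It starts level $k$ from the first such $\tau$.

   $B_k$: The action applies if $k<n$, and either $k=d$ or $\mathbf N$ changed its hypothesis on the entry $s$ just appended to $\mu_k$. It starts level $k+1$ from $\mu_k$.

End Stage $s$.

If $\mathbf N$ is undefined on a run $\nu$ in Step 1.1 or 1.3, we say that the construction *stalls on* $\nu$. All other steps terminate. Note that $\mathrm{content}(\sigma^a)=E_a$ and that the names of the active attempts increase with their levels.

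When $\mathbf N(\sigma^a)$ is defined, let $R^a$ be the set of numbers on which $\mathbf N$ updates in $\sigma^a$, and put
$$L^a=H\cup R^a\cup K_a\cup\{x\in X:x>a\}.$$
This is an infinite recursive proper subset of $L$.

The *ticket test* for $a\in\mathbb N$ and $x\in X$ simulates all stages before $x$. If no attempt named $a$ is then active, it answers no. Otherwise it continues stage $x$ through Step 1.2 for the level of $a$, and reports this level and whether $x$ is a ticket for $a$.

**Lemma 7.**

(a) *After Step 1 of any stage, $\rho_k$ is $k$-clean and $\mu_k$ is $(k+1)$-clean for all $k\le d$.*

(b) *If attempt $a$ has level $k$, then $R^a$ contains no ticket of level at least $k$.*

(c) *If the construction stalls on $\nu$, then the ticket test halts for all $a,x$ such that $x\in X\cap\mathrm{content}(\nu)$ and $K_a$ meets $\mathrm{content}(\nu)$.*

*Proof.* We prove (a) and (b) by induction on the stages. An attempt $a$ of level $k$ starts from a $k$-clean sequence. The numbers added to form $\sigma^a$ are not tickets of level at least $k$, since all of those already occur. Elements of keys are never tickets. A ticket issued later does not occur in $\sigma^a$, and while $a$ is active it is appended exactly once to each run. By (i), it is ignored on $\rho^a$ if its level is at least $k$, and on $\mu^a$ if its level exceeds $k$.

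For (c), let $s$ be the stage of the stall. Then $x\le s$, and the only case needing proof is that $x=s$ and $a$ is active, say at level $k$. The runs $\rho_1,\mu_1,\ldots,\mu_{k-1},\rho_k$ meet only keys $K_r$ with $r<a$. So $\nu$ is none of them, and Step 1.2 for level $k$ is completed before the stall. □

If the construction does not stall, let
$$\mathcal F=\{L\}\cup\{L^a:\text{attempt }a\text{ receives infinitely many tickets}\}.$$
Such attempts are never cancelled, so $\mathcal F$ has at most $n+1$ members. The next lemma shows that this class forces $n$ U-shapes on $\mathbf N$.

**Lemma 8.** *Suppose the construction does not stall and $\mathbf N$ $\mathbf{Priced}_g\mathbf{Ex}$-learns $\mathcal F$. Then on some text for $L$, the conjecture of $\mathbf N$ passes at least $n$ times from $L$ to a proper subset of $L$ and back.*

*Proof.* We show by induction on $k=1,\ldots,n$ that some attempt $a_k$ of level $k$ is never cancelled and has the following properties.

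1. If $k>1$, there is a $\tau_{k-1}$ with $\sigma^{a_{k-1}}\preceq\tau_{k-1}\preceq\sigma^{a_k}$ such that $h(\tau_{k-1})$ is correct for $L^{a_{k-1}}$.
2. $\mathbf N$ has finite cost on the infinite run $\rho^{a_k}$.
3. $h(\sigma^{a_k})$ is correct for $L$.
4. On the infinite run $\mu^{a_k}$, $\mathbf N$ has finite cost and converges to an index for $L^{a_k}$.

*Existence and Property 1.* Let $k>1$. After stage $a_{k-1}$, no action preceding $B_{k-1}$ is carried out, since it would cancel $a_{k-1}$. So $B_{k-1}$ is carried out at the next stage, and thereafter exactly when the hypothesis changes on $\mu^{a_{k-1}}$. By Property 4 for $k-1$, this happens a last time. Let $\tau_{k-1}$ be the sequence from which level $k$ is then started. Its hypothesis is the final one on that run, and so is correct for $L^{a_{k-1}}$.

From then on, or from the first stage if $k=1$, level $k$ is restarted only by $A_k$. Each such restart at a stage $s$ extends the base to one with content $E_s$, and adds a mind change or a cost of at least 1. Infinitely many restarts would give a text for $L$ on which $\mathbf N$ fails. So there is a last attempt $a_k$ of level $k$, and Property 1 holds.

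*Property 2.* After stage $a_k$ the action $A_k$ never applies, since otherwise it or an earlier action would cancel $a_k$. By Lemma 7(a), the cost on $\rho^{a_k}$ therefore stays below $\mathrm{cost}(\sigma^{a_k})+1$ at all stages.

*Property 3.* Suppose $h(\sigma^{a_k})$ is not correct for $L$. Then there is a $y$ at which $W_{h(\sigma^{a_k}),s}$ and $L$ disagree for all large $s$. By (ii), the set $Y$ of all tickets of level at least $k$ is finite.

Let $\rho$ be the run $\rho^{a_k}$ at a stage after $a_k$ by which all of $Y$ has been issued. It contains $Y$, so $\rho$ followed by a text for $L-Y$ is a text for $L$. This text has a prefix $\tau\succeq\rho$ such that $h(\tau)$ is correct for $L$. The sequence $\tau$ is $k$-clean at all large stages and $h(\tau)\ne h(\sigma^{a_k})$. Thus $A_k$ applies eventually, a contradiction.

*Property 4.* The $2k-1$ infinite runs appearing in (i) have finite cost, while $price_g(X)=\infty$. Hence (i) holds for level $k$ at infinitely many stages. If there were only finitely many tickets of level $k$, then by Property 3 for levels $1,\ldots,k$, condition (ii) would hold at all large stages and further tickets would be issued. So $a_k$ receives infinitely many tickets, and $L^{a_k}\in\mathcal F$.

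Now delete from the initial part $\sigma^{a_k}$ of $\mu^{a_k}$ all ignored occurrences of numbers outside $H$. The result is a text for $L^{a_k}$, on which $\mathbf N$ has the same cost and the same limit as on $\mu^{a_k}$. This gives Property 4.

Finally, take a prefix $\tau_n\succeq\sigma^{a_n}$ of $\mu^{a_n}$ on which $\mathbf N$ conjectures $L^{a_n}$. Then
$$\sigma^{a_1}\preceq\tau_1\preceq\sigma^{a_2}\preceq\cdots\preceq\sigma^{a_n}\preceq\tau_n,$$
and any text for $L$ extending $\tau_n$ is as required. □

The main theorem combines these finite classes so that every unbounded price function admits a learner for their union. As in [10, Theorem 25], the $i$-th part of the class takes the first few price functions into account non-uniformly.

**Theorem 9.** *There are classes $\mathcal L_1,\mathcal L_2,\ldots$ and $\mathcal L_*$ of recursive languages such that, for every unbounded price function $f$, every non-summable price function $g$ and every $n\ge1$,*

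(a) $\mathcal L_n\in\mathbf{Priced}_f\mathbf U_n\mathbf{Ex}-\mathbf{Priced}_g\mathbf U_{n-1}\mathbf{Ex}$;

(b) $\mathcal L_*\in\mathbf{Priced}_f\mathbf{Ex}-\mathbf{Priced}_g\mathbf U_{n-1}\mathbf{Ex}$.

*Proof.* Let $f_0,f_1,\ldots$ list the unbounded price functions. Let $(\mathbf N_i,g_i,n_i)$, $i\in\mathbb N$, list the triples of a learner, a non-summable price function and a positive number. For $\mathcal L_n$ list only the triples with $n_i=n$, and for $\mathcal L_*$ list all of them. These lists need not be effective.

*Messages.* By induction on $j$, define recursive sets $C_j=\{c_{j,0}<c_{j,1}<\cdots\}$. Call $\{c_{j,2u},c_{j,2u+1}\}$ a *$j$-pair* with *message* $\pi_1(u)$, and call its two elements $j$-partners. Let $c_{j,u}$ be the least $x$ with $f_j(x)\ge2^u$ which exceeds all earlier elements of $C_j$ and all their $j'$-partners for $j'<j$.

Then $price_{f_j}(C_j)\le2$, and every message belongs to infinitely many $j$-pairs. No set is both a $j$-pair and a $j'$-pair for $j\ne j'$.

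*Parameters for the $i$-th triple.* Call two numbers *neighbours* if they are $j$-partners for some $j\le i$. Each number has at most $i+1$ neighbours, and they can be computed. Greedy colouring therefore splits $\mathbb N$ into $i+2$ recursive sets, none containing two neighbours. One of them, $Z$, has infinite $g_i$-price. Let $q_i$ encode $i$, $n_i$ and programs for $\mathbf N_i,g_i,C_0,\ldots,C_i,Z$.

We now pick finite sets one after another. Each is the first set of the required kind whose minimum exceeds all numbers picked before and all their neighbours. To pick a *packet* for a message means to pick, for $j=0,\ldots,i$ in turn, a $j$-pair with that message, and to take the union. First pick a packet $H$ for $\langle0,q_i\rangle$. Then, for $r=0,1,\ldots$,

- pick a finite $X_r\subseteq Z$ of $g_i$-price at least 1;
- pick a singleton from each of $C_0,\ldots,C_i$, and let $K_r$ be their union;
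- pick a packet $P_r$ for $\langle1,q_i,r\rangle$.

Let $X=\bigcup_rX_r$. The procedure is effective in $q_i$ and picks numbers in increasing order. So $H,X,(K_r)$, together with $\mathbf N_i,g_i,n_i$, are admissible parameters for the construction. The packets $P_r$ are disjoint from its language $L$.

If this construction does not stall, let $\mathcal G_i$ be its class $\mathcal F$. If it stalls on $\nu$, let $\mathcal G_i=\{D_r\cup P_r\}$, where $D_r=\mathrm{content}(\nu)$. The required class is $\mathcal L=\bigcup_i\mathcal G_i$.

Among the picked numbers, the only neighbours are those picked together as a pair. Also, every member of $\mathcal G_i$ contains $H$. Hence:

$(*)$ For $j\le i$, each member of $\mathcal G_i$ contains a $j$-pair with message $\langle0,q_i\rangle$. In the stalling case it also contains one with message $\langle1,q_i,r\rangle$. It contains no other $j$-pair.

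Taking $j=0$ shows that no member of $\mathcal G_i$ is a subset of a member of $\mathcal G_{i'}$ for $i'\ne i$.

*Claim.* If $\mathbf N_i$ $\mathbf{Priced}_{g_i}\mathbf{Ex}$-learns $\mathcal L$, then it makes at least $n_i$ U-shapes on some text for a member of $\mathcal L$.

The construction cannot stall, since $\mathbf N_i$ would be undefined on the prefix $\nu$ of a text for $D_r\cup P_r$. So Lemma 8 applies.

*Claim.* For each $j$, the class $\mathcal L$ has a $\mathbf{Priced}_{f_j}\mathbf{Ex}$-learner which makes at most $n_i$ U-shapes on the texts for members of $\mathcal G_i$.

The learner $\mathbf M$ stores the set $S$ of all elements of $C_j$ seen. Call the finitely many recursive languages in $\bigcup_{i<j}\mathcal G_i$ *exceptional*, and list them so that subsets precede supersets. The learner records which of them contain all data seen. As long as any remain, it conjectures the first. Once none remain, it uses the first applicable rule below.

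1. If $S$ contains a $j$-pair with a message $\langle1,q,r\rangle$, compute $P_r$ from $q$ and conjecture $D_r\cup P_r$ from then on.
2. If $S$ contains no $j$-pair with a message $\langle0,q\rangle$, conjecture $\emptyset$.
3. Otherwise use the construction described by $q$. Begin with the conjecture $L$ and a counter $\ell=0$. Let $a$ be the largest index with $K_a\cap S\ne\emptyset$, if there is one. Whenever $a$ increases, conjecture $L$. On a datum $x\in X$, if $a$ exists, run the ticket test. If $x$ is a ticket for $a$ and the level $k$ of $a$ exceeds $\ell$, set $\ell=k$ and conjecture $L^a$.

If the target is exceptional, then $\mathbf M$ moves forward through the list until it reaches the target, and stays there. There is no U-shape.

Now let the target be in $\mathcal G_i$ with $i\ge j$. All exceptional languages are eventually ruled out, and they and $\emptyset$ are wrong conjectures. By $(*)$, the only parameter that $\mathbf M$ ever reads is $q_i$, and it eventually reads it. There are three cases.

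Case 1: The construction stalls on $\nu$. The target meets $L$ exactly in $\mathrm{content}(\nu)$, so all ticket tests made by $\mathbf M$ halt by Lemma 7(c). The conjectures of Rule 3 are infinite and hence wrong. Eventually Rule 1 gives the correct conjecture. There is no U-shape.

Case 2: The construction does not stall and the target is $L$. Each key meets $C_j$, so $a$ increases infinitely often. The counter increases at most $n_i$ times. Hence $\mathbf M$ converges to its index for $L$.

Case 3: The construction does not stall and the target is $L^b\in\mathcal F$, where $b$ has level $k$. The target contains $K_b$ and meets no later key, so $a$ reaches $b$ and stays there.

Before that, $\ell$ remains below $k$. Indeed, an attempt $a<b$ of level at least $k$ is cancelled by stage $b$, so its tickets are at most $b$. A ticket of this size in $L^b$ would lie in $R^b$, contrary to Lemma 7(b).

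The infinitely many tickets for $b$ all belong to $L^b$. One of them therefore appears when Rule 3 is in force and $a=b$. From then on $\mathbf M$ conjectures $L^b$.

In Cases 2 and 3, Rule 3 changes the hypothesis at most $2n_i$ times after its initial conjecture. Each U-shape takes one change to leave the target and another to return, so there are at most $n_i$ U-shapes. In all cases, storing $S$ costs at most 2 and there are only finitely many other updates.

The first claim gives the negative parts of (a) and (b), and the second gives the positive parts. □

Together with Section 4, this determines exactly when U-shapes can be avoided or bounded.

**Corollary 10.** *For all price functions $f,g$ and all $n\ge0$,*
$$\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf U_n\mathbf{Ex}\iff f\text{ is bounded or }g\text{ is summable}.$$
*Whenever $\mathbf{ItEx}\subset\mathbf{Priced}_f\mathbf{Ex}\subset\mathbf{SD}$, one has*
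$$\mathbf{Priced}_f\mathbf U_0\mathbf{Ex}\subset\mathbf{Priced}_f\mathbf U_1\mathbf{Ex}\subset\cdots\subset\bigcup_n\mathbf{Priced}_f\mathbf U_n\mathbf{Ex}\subset\mathbf{Priced}_f\mathbf{Ex}.$$

*Proof.* Propositions 4 and 5 give the inclusion when $f$ is bounded or $g$ is summable. Theorem 9 refutes it otherwise. The hierarchy follows from Proposition 4(a) and Theorem 9 with $g=f$. □

The same threshold applies to three other standard constraints. A learner is *decisive* if it never returns to a set it has abandoned. It is *cautious* if it never conjectures a proper subset of an earlier conjecture. It is *weakly monotonic* if each conjecture includes every earlier conjecture that contains all data seen so far.

**Corollary 11.** *For each of these three constraints, every class in $\mathbf{Priced}_f\mathbf{Ex}$ has a $\mathbf{Priced}_g\mathbf{Ex}$-learner obeying it iff $f$ is bounded or $g$ is summable.*

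*Proof.* None of the three restricts iterative learning [9], and none restricts set-driven learning [12]. For summable $g$, a set-driven learner can be run at finite cost by storing the content. With Proposition 4(a), this gives sufficiency.

If $f$ is unbounded and $g$ is not summable, then every $\mathbf{Priced}_g\mathbf{Ex}$-learner for $\mathcal L_1$ passes from a target to a proper subset and back, by Lemma 8 as applied in Theorem 9. This violates all three constraints. □

## 7 Priced Learning and Conservativeness

Conservativeness does restrict iterative learning [9]. The next proposition shows that any finite-one price function removes this restriction. Like Case and Moelius [5], we keep track of the data that an iterative learner may have ignored earlier. Cheap updates allow us to confine these data to a finite set.

**Proposition 12.** *If $g\in\mathbf{FF}$, then $\mathbf{ItEx}\subseteq\mathbf{Priced}_g\mathbf{ConvEx}$.*

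*Proof.* Let $\mathbf M$ be an iterative learner for $\mathcal L$. Let $I(\rho)$ be the set of numbers which $\mathbf M$ ignores at $\rho$, and put
$$F(\rho,b)=\Big\{x\in\mathrm{content}(\rho)\cup\bigcup_{\rho'\preceq\rho}I(\rho'):g(x)<2^b\Big\}.$$
These sets are uniformly r.e., and $F(\rho,b)$ is finite. If $\rho\diamond x$ is over a member of $\mathcal L$, then the computations deciding whether $x$ belongs to them halt.

The new learner $\mathbf N$ stores a sequence $\rho$, a finite set $S$ and numbers $k,b$, initially $\Lambda,\emptyset,0,0$. On every number $x$ it first increases $k$, if necessary, until $g(x)<2^k$. These updates cost at most 2 in total.

A *revision* on a datum $x$ appends $\#$, $x$ and the elements of $S$ to $\rho$, empties $S$ and sets $b=k$. The learner conjectures $\emptyset$ until the first number arrives, and revises on that number. After a revision it conjectures
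$$W_{h_{\mathbf M}(\rho)}\cap\big(I(\rho)\cup F(\rho,b)\big)$$
if $\mathbf M$ ignores $\#$ at $\rho$, and $\emptyset$ otherwise. It treats each further datum $x$ as follows.

- If $\mathbf M$ does not ignore $\#$ at $\rho$, or $x$ is a number outside $I(\rho)\cup F(\rho,b)$, it revises on $x$.
- Otherwise it keeps its hypothesis, and adds $x$ to $S$ if $x\in F(\rho,b)$.

At each revision, some number seen lies outside the conjectured set. So $\mathbf N$ is conservative. It clearly learns $\emptyset$. Consider a text for a nonempty $L\in\mathcal L$.

Suppose there are infinitely many revisions. Each number read either enters $\rho$ eventually, or belongs to $I(\rho)$ for the $\rho$ current when it is read. In the union of the sequences $\rho$, insert each number of the second kind directly after that $\rho$. Only finitely many are inserted at each place, so the result is a text for $L$. Every revision after the first contributes an update of $\mathbf M$ on this text. This contradicts the convergence of $\mathbf M$.

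So $\rho$ and $b$ reach final values, and $\mathbf M$ ignores $\#$ at $\rho$. The numbers read up to the last revision lie in $F(\rho,b)$, and the later ones cause no revision. Thus $L\subseteq I(\rho)\cup F(\rho,b)$.

Insert into $\rho$ the finitely many elements of $L\cap F(\rho,b)$ missing from it, at places where they are ignored, and continue with a text for $L\cap I(\rho)$. This is a text for $L$ on which $\mathbf M$ converges to $h_{\mathbf M}(\rho)$. Hence $W_{h_{\mathbf M}(\rho)}=L$, and the final conjecture of $\mathbf N$ is correct. As $S\subseteq F(\rho,b)$, the set $S$ changes only finitely often, and the cost is finite. □

The assumption on $g$ cannot be weakened. The following proof adapts the argument of Kötzing and Seidel [16, Theorem 4.2] for learners with finitely many memory changes, which builds on [4, 9].

**Proposition 13.** *If $g\notin\mathbf{FF}$, then $\mathbf{ItEx}\not\subseteq\mathbf{Priced}_g\mathbf{SNUEx}$.*

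*Proof.* Split an infinite recursive set on which $g$ is constant into infinite recursive sets $X$ and $\{z_0<z_1<\cdots\}$. Let each $u$ encode a pair $(i,\sigma)$ with $\sigma$ over $X$, and put $D=\mathrm{content}(\sigma)\cup\{z_u\}$. Search for a sequence $\sigma'=\sigma\diamond z_u\diamond\#^t$ and a $\tau$ over $X$ such that $\mathbf M_i$ ignores $\#$ at $\sigma'$ and has different hypotheses on $\sigma'$ and $\sigma'\diamond\tau$.

If the search never succeeds, let $V_u=D$ and $V'_u=X\cup\{z_u\}$. If it succeeds after $s$ steps, let
$$V_u=V'_u=D\cup\mathrm{content}(\tau)\cup\{x\in X:x<s\}.$$
These sets are uniformly r.e. The class consisting of $X$ and all $V_u,V'_u$ is in $\mathbf{ItEx}$: conjecture $X$ until some $z_u$ appears, then $V_u$, and change to $V'_u$ if a number outside $D$ appears afterwards.

Suppose $\mathbf M_i$ $\mathbf{Priced}_g\mathbf{Ex}$-learns this class. It makes only finitely many updates on each text for a member. So there is a $\sigma$ over $X$ at which it ignores all of $X\cup\{\#\}$, since otherwise one could build a text for $X$ with infinitely many updates. Let $u$ encode $(i,\sigma)$.

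If the search failed, $\mathbf M_i$ would learn $D$ and $X\cup\{z_u\}$. It would then ignore $\#$ and conjecture $D$ at some $\sigma'$, and leave this conjecture on some extension over $X$. So the search succeeds, say with $\sigma'$ and $\tau$.

Consider the text consisting of $\sigma$, the elements of $V_u\cap X$, then $z_u$, then pauses. On it the state of $\mathbf M_i$ converges to $\mathbf M_i(\sigma')$. So the hypothesis on $\sigma'$ is correct for $V_u$. It is changed on $\sigma'\diamond\tau$, which is a sequence over $V_u$. □

**Theorem 14.** *For price functions $f$ and $g$, the following conditions are equivalent:*

- $\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{ConvEx}$;
- $\mathbf{Priced}_f\mathbf{Ex}\subseteq\mathbf{Priced}_g\mathbf{SNUEx}$;
- *$g$ is summable, or $f$ is bounded and $g\in\mathbf{FF}$.*

*Proof.* The first condition implies the second. If the second holds and $g$ is not summable, then $f$ is bounded by Corollary 10, and $g\in\mathbf{FF}$ by Proposition 13. The third implies the first by Propositions 4(a), 5 and 12. □

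## 8 Conclusions

U-shapes are avoidable at the two ends of the price scale and nowhere in between. Once a price function is unbounded, the passage to set-driven learning is the best general way to remove them: no non-summable price function even allows their number to be bounded. For iteratively learnable classes, the finite-one price functions are exactly those which always permit conservative learning.

Two questions remain. The classes in Theorems 6 and 9 are not presented as indexed families, and we do not know whether U-shapes can be necessary in priced learning of such families. We also do not know whether Theorem 9 holds with total learners.
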